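# Static output-based feedback stabilizability from small subdomains for linear parabolic equations with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonautonomous linear parabolic equations with a nonzero completely monotone memory term, in space dimension at least two, are stabilized without an observer. The input is a bounded matrix times the present output. The finitely many actuators and sensors are pairwise disjoint cubes lying in two prescribed open sets, however small. The reaction, the convection, and the divergence of the convection are assumed bounded. Nothing more is needed if the two sets overlap; otherwise the coefficients are assumed analytic in space on a tube, however thin, joining them. The matrix depends on time in general and is constant for autonomous equations. We obtain asymptotic stability for all these kernels, Riesz kernels included. For exponential kernels we obtain exponential rates beyond that of the kernel. The proof makes the memory of the equation perform the task of the observer. If the coefficients obey a given analytic bound on the whole domain, one constant matrix serves for all of them and for all memory terms of bounded strength. The bound on the strength cannot be dropped.

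## 1. Introduction

Consider, for $t>0$, the controlled equation

$$
\begin{aligned}
&\partial_t y=(\nu\Delta-1)y-ay-b\cdot\nabla y+\eta\int_0^t\mathfrak K(t-s)\Delta y(s)\,ds+\sum_{j=1}^{M}u_j(t)1_{\omega^j},\\
&y(0)=y_0\in L^2(\Omega),\qquad w_i(t)=\int_{\omega_{\rm m}^i}y(x,t)\,dx,\quad 1\le i\le S,
\end{aligned}\tag{1.1}
$$

under homogeneous Dirichlet or Neumann boundary conditions. Here $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain with $d\ge2$, and $\nu>0$, $\eta\ge0$. The input is $u(t)\in\mathbb R^M$ and the output is $w(t)\in\mathbb R^S$. Throughout, we assume that

$$
a,\ b,\ \operatorname{div}b\quad\text{are bounded and measurable on }\Omega\times\mathbb R_+ ,\tag{1.2}
$$

and that $\mathfrak K\ne0$ is integrable on $(0,1)$ and completely monotone, that is, $(-1)^n\mathfrak K^{(n)}\ge0$ for all $n\ge 0$. The main examples are the exponential kernels $e^{-\gamma t}$, $\gamma>0$, and the Riesz kernels $t^{\gamma-1}$, $0<\gamma<1$.

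### 1.1. Dynamic and static output-feedback

System (1.1) was studied by Khan, Mahajan, and Rodrigues [KMR], with actuators and sensors forming a chessboard spread over all of $\Omega$. When the two families differ, their input is computed from a Luenberger observer. This is a second copy of (1.1), which must be solved online and carries its own history. When every actuator is also a sensor they dispense with the observer, and they stress how much this matters in the presence of memory [KMR, Sect. 7].

We ask whether the observer can be avoided when actuators and sensors are different devices and are, moreover, confined to given small open sets $\omega$ and $\omega_{\rm m}$. Thus we look for a *static* law

$$
u(t)=K(t)w(t).\tag{1.3}
$$

The energy argument of [KMR] cannot provide one, since a state supported away from $\omega_{\rm m}$ produces no input, whatever $K$ is.

### 1.2. Static output-based feedback stabilization

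We call (1.1), (1.3) *stable with rate* $\mu\ge0$ if there is a constant $C$ such that every solution satisfies

$$
\sup_{t\ge0}e^{2\mu t}|y(t)|_{L^2}^2+\int_0^\infty e^{2\mu t}|y(t)|_{H^1}^2\,dt\le C|y_0|_{L^2}^2,\qquad \lim_{t\to\infty}e^{\mu t}|y(t)|_{L^2}=0 .
$$

In particular, rate $0$ already means asymptotic stability. For an open set $O\subset\Omega$ and $R\ge1$, we shall also use the condition

$$
|\partial_x^\alpha a|+|\partial_x^\alpha b|\le R^{|\alpha|+1}|\alpha|!\quad\text{on }O\times\mathbb R_+,\ \text{for all }\alpha\in\mathbb N^d .\tag{1.4}
$$

It requires no regularity in time.

**Main Result.** *Let $\eta>0$ and let $\omega,\omega_{\rm m}\subset\Omega$ be nonempty open sets. Assume one of the following:*

- *(H1) $\omega\cap\omega_{\rm m}\neq\emptyset$;*
- *(H2) condition (1.4) holds, for some $R$, on some connected open set $O$ meeting both $\omega$ and $\omega_{\rm m}$.*

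*Let either $\mu=0$, or $\mathfrak K(t)=e^{-\gamma t}$ and $0\le\mu<\gamma+\eta/\nu$. Then there are finitely many pairwise disjoint closed cubes $\omega^j\subset\omega$, $\omega_{\rm m}^i\subset\omega_{\rm m}$, and a matrix $K\in L^\infty(\mathbb R_+;\mathbb R^{M\times S})$, such that (1.1), (1.3) is stable with rate $\mu$. If $a$ and $b$ do not depend on time, $K$ can be taken constant.*

The number $-(\gamma+\eta/\nu)$ is the accumulation point of the spectrum of the free constant-coefficient equation. It is the threshold known for full-state feedback in the autonomous case [AM].

The mechanism is the following. A rapidly oscillating actuator hardly affects the large scales of the state. The amplitude $\zeta$ of the oscillation it creates follows its input $\theta$ almost instantly: after normalization, $\zeta+\frac\eta\nu\mathfrak K*\zeta\approx\theta$. A sensor of the same shape therefore returns a *filtered* signal $\zeta\approx Q\theta$. Chains of such pairs, connected by static gains, produce the powers of $Q$, and every stable filter that we need is close to a polynomial in $Q$. So the equation itself stores the history that an observer would store.

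Two complements are proved in Section 5. If (1.4) holds on all of $\Omega$ and $\eta\int_0^1\mathfrak K\le R$, a single constant matrix works for all such $a,b,\eta,\mathfrak K$, which may thus be unknown (Theorem 5.1). The bound on $\eta$ is needed. For the Dirichlet problem with an exponential kernel and a large constant destabilizing reaction $R$, a constant matrix can work for all $\eta$ only if $\operatorname{dist}(\omega,\omega_{\rm m})\lesssim\sqrt{\nu/R}$, and this order is attained (Theorem 5.2).

### 1.3. Literature review

Static feedbacks for memoryless parabolic equations are classical when the sensors may extend over the whole domain [LT, Na], or when both kinds of devices are spread over it [AT]. For devices in prescribed locations the usual tool is a dynamic compensator [Cu, KF, NP]. In the nonautonomous memoryless case, [BRS] uses localized actuators and the full state, while [Ro] uses a chessboard of devices and an observer.

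With memory, null controllability fails [GI]. State feedbacks for autonomous equations with exponential kernels are found in [DMM, AM, SN]. The work closest to ours is [KMR]. It obtains the rate $\gamma$ for exponential kernels and Lyapunov stability for positive kernels, and leaves asymptotic stability for Riesz kernels open. Its feedbacks are explicit, unlike ours, and it needs neither $d\ge2$ nor a bound on $\operatorname{div}b$.

Several of our tools are borrowed.

- Viewing a compensator as a static gain for an augmented plant is a classical idea (cf. [BP]). Here the additional states are found inside the plant.
- Inverting the memory by its resolvent is MacCamy's trick. The fact that high frequencies are governed by the kernel is also central in [WZZ].
- The Carleman and analyticity estimates follow the methods of [Ho]. Carleman estimates with fractional lower-order terms appear in [HLY].
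- Spatial analyticity was used to exploit local observations in [BBJ].

### 1.4. Outline of paper and notation

Section 2 lists abstract assumptions, Section 3 constructs the static feedback from them, and Section 4 verifies them for (1.1). Section 5 treats gains independent of the equation. Section 6 discusses what remains open.

We put $H=L^2(\Omega)$, and $V=H_0^1(\Omega)$ or $V=H^1(\Omega)$ according to the boundary condition. The operator $A_0\in\mathcal L(V,V')$ is given by $\langle A_0y,z\rangle=(\nabla y,\nabla z)_{H^d}$. Its eigenvalues are $\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenfunctions $e_j$, and $P_N$ is the projection onto the first $N$ of them.

We write $\|\cdot\|_X$ for the norm of $L^2(\mathbb R;X)$, and $\|\cdot\|$ when $X$ is clear. The subspace of functions vanishing for all sufficiently negative times is $L^2_+(X)$. A bounded causal operator also acts, with no larger norm, on functions restricted to $(-\infty,T)$.

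Laplace transforms carry a hat. We denote by $\mathbb A$ the algebra of functions $h$ that are continuous on $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$, holomorphic for $\operatorname{Re}s>0$, and real for real $s$. Each defines a causal multiplier $h(\partial_t)$ on $L^2(\mathbb R)$, of norm $\sup|h|$.

## 2. Assumptions

Extend $a$ and $b$ evenly to $t<0$. For the unknown $e^{\mu t}y$, the closed loop is the case $f=0$ of

$$
\dot y+A_{\rm rc}(t)y+\nu A_0(y+k*y)=\mathcal Fy+f,\tag{2.1}
$$

where $\mathcal F$ is the feedback and

$$
A_{\rm rc}=1-\mu+a+b\cdot\nabla,\qquad k(t)=\tfrac\eta\nu e^{\mu t}\mathfrak K(t).\tag{2.2}
$$

Until Section 4 we use only the properties listed below.

**Assumption 2.1.** The family $A_{\rm rc}(t)\in\mathcal L(V,V')$ is weakly measurable, and $|\langle A_{\rm rc}(t)y,z\rangle|\le C(|y|_V|z|_H+|y|_H|z|_V)$. In the sense of distributions in $\Omega$ we have $A_{\rm rc}y=\tilde ay+\tilde b\cdot\nabla y$, with $\tilde a$, $\tilde b$, $\operatorname{div}\tilde b$ bounded.

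The *adjoint system* is (2.1) with $A_{\rm rc}(-t)^*$ in place of $A_{\rm rc}(t)$. It satisfies Assumption 2.1 too, with coefficients $(\tilde a-\operatorname{div}\tilde b)(-t)$ and $-\tilde b(-t)$.

**Assumption 2.2.** The kernel $k$ is locally integrable on $[0,\infty)$. Its resolvent $r$, defined by $r+k*r=k$, is completely monotone and integrable on $\mathbb R_+$. For some $\Lambda\ge1$, the function $q=1-\hat r\in\mathbb A$ satisfies

$$
|q(s)|\le\Lambda,\qquad \xi\le\Lambda\,|sq(s)+\xi|\qquad\text{for }\operatorname{Re}s\ge0,\ \xi\ge\Lambda .\tag{2.3}
$$

The bounded operator $Q=q(\partial_t)=1-r*$ is the inverse of $1+k*$. If $g$ denotes the right-hand side of (2.1), that equation is therefore equivalent to

$$
Q\dot y+\nu A_0y=Q(g-A_{\rm rc}y).\tag{2.4}
$$

For a solution starting at a time $t_0$ with zero history we have, on $(t_0,T)$,

$$
\|\dot y\|_{V'}\le C\big(\|y\|_V+\|g\|_{V'}+|y(t_0)|_H\big),\tag{2.5}
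$$

with $C$ independent of $t_0$ and $T$. To see this, write $r=r_1+r_2$, where $r_2=\min\{r,r(\delta)\}$ and $\delta$ is so small that $|r_1|_{L^1}\le\frac12$. Then $r_2\in W^{1,1}\cap L^2$, and

$$
\dot y-r_1*\dot y=Q\dot y+r_2(0)y+\dot r_2*y-r_2(\cdot-t_0)y(t_0).
$$

By a *feedback* we mean a finite sum

$$
(\mathcal Fy)(t)=\sum_iF_i(t)\,\big[h_i(\partial_t)(\Psi_i,y)_H\big](t)\,\Phi_i,\qquad \Phi_i,\Psi_i\in H,\quad F_i\in L^\infty(\mathbb R),\quad h_i\in\mathbb A .
$$

It is *static* if all $h_i=1$, and *autonomous* if all $F_i$ are constant. For open sets $G_1,G_2\subset\Omega$, it is *of type* $(G_1,G_2)$ if the actuators $\Phi_i$ vanish outside $G_1$ and the sensors $\Psi_i$ vanish outside $G_2$.

For $f\in L^2_+(V')$, equation (2.1) has exactly one solution $y=\mathcal G_{\mathcal F}f$ vanishing for very negative times, with $y\in L^2_{\rm loc}(V)$ and $\dot y\in L^2_{\rm loc}(V')$. The operator $\mathcal G_{\mathcal F}$ is causal, and initial value problems are well posed as well. Indeed, on a bounded interval and with a rapidly decaying exponential weight, the memory and feedback terms are small perturbations of the memoryless equation. We call $\mathcal F$ *stabilizing, with constant* $\Gamma$, if

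$$
\|\mathcal G_{\mathcal F}f\|_V\le\Gamma\|f\|_{V'}\qquad\text{for all }f\in L^2_+(V').
$$

**Assumption 2.3.** There exists a stabilizing feedback of type $(\Omega,\Omega)$.

If $r\ne0$, put $\bar r=\int_0^\infty r$ and

$$
\rho=\sum_{j\ge0}(2\bar r)^{-j}\,r^{*j}*e^{-|\cdot|},\qquad \|g\|_\rho^2=\int\rho(-t)|g(t)|^2dt .
$$

The weight $\rho$ is positive, bounded, and integrable on $\mathbb R$. It satisfies $\rho(t+u)\le e^{|u|}\rho(t)$ and $r*\rho\le2\bar r\rho$. Since $|r*g|^2\le\bar r\,r*|g|^2$, it follows that

$$
\|r*g\|_\rho^2\le2\bar r^2\|g\|_\rho^2,\tag{2.6}
$$

both on $\mathbb R$ and on $(-\infty,0)$. We write $L^2_\rho(X)$ for the corresponding space on $(-\infty,0)$.

**Assumption 2.4.** Let $D\subset\Omega$ be open and connected. Let $y\in L^2_\rho(V)$, with $\dot y\in L^2_\rho(V')$, satisfy

$$
Q\dot y-\nu\Delta y=Qg,\qquad |g|\le C(|y|+|\nabla y|)\qquad\text{in }D\times(-\infty,0).
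$$

If $y=0$ on $G\times(-\infty,0)$ for a nonempty open set $G\subset D$, then $y=0$ on $D\times(-\infty,0)$.

The last assumption concerns a connected open set $O\subset\Omega$. It is not needed under (H1).

**Assumption 2.5.** Let $G\subset D\subset O$ be nonempty open sets, with $D$ connected. Let $\Psi\in H$ vanish outside $D$, and let $\varepsilon>0$. Then there is $\Psi'\in H$, vanishing outside $G$, such that $\|(\Psi-\Psi',y)_H\|\le\varepsilon\|y\|_V$ for every $y\in L^2_+(V)$ solving

$$
Q\dot y-\nu\Delta y=-Q(\tilde ay+\tilde b\cdot\nabla y)\qquad\text{in }D\times\mathbb R .\tag{2.7}
$$

The same holds for the adjoint system.

## 3. Stability of the closed-loop system

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Let $r\neq0$ and let Assumptions 2.3 and 2.4 hold. Then, for every nonempty open $G\subset\Omega$, there is a static stabilizing feedback of type $(G,G)$. It can be taken autonomous if $A_{\rm rc}$ and the feedback in Assumption 2.3 are autonomous.*

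*(b) Let Assumption 2.5 hold, and let a static stabilizing feedback of type $(O,O)$ be given. Then, for all nonempty open $G_1,G_2\subset O$, there is one of type $(G_1,G_2)$. It is autonomous if the given one is.*

*In both cases the actuators and sensors can be taken to be indicator functions of pairwise disjoint closed cubes.*

The proof uses four lemmas.

**Lemma 3.2.** *Let $\mathcal F$ be stabilizing with constant $\Gamma$.*

*(a) Let $\mathcal F'=\mathcal F+\mathcal B\mathcal E$ be a feedback, where $\mathcal E\colon L^2_+(V)\to L^2_+(X)$ and $\mathcal B\colon L^2_+(X)\to L^2_+(V')$ are bounded and causal. If $\|\mathcal E\mathcal G_{\mathcal F}\mathcal B\|\le\frac12$, then $\mathcal F'$ is stabilizing with constant $\Gamma+2\Gamma^2\|\mathcal B\|\|\mathcal E\|$. In particular, $\mathcal F$ remains stabilizing under small changes of the $\Phi_i,\Psi_i$ in $V'$ and of the $h_i$ in $\mathbb A$.*

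*(b) If $\mathcal F$ is static and of type $(G_1,G_2)$, then $\mathcal F(-t)^*$ is static and of type $(G_2,G_1)$, and it stabilizes the adjoint system with constant $\Gamma$.*

*(c) If $\mathcal F$ is static, there is a stabilizing feedback $UK(t)W$ of the same type, where*

$$
Uv=\sum_jv_j1_{\omega^j},\qquad Wy=\big((1_{\omega_{\rm m}^i},y)_H\big)_i ,
$$

*and the $\omega^j,\omega_{\rm m}^i$ are pairwise disjoint closed cubes. The matrix $K$ is bounded, and constant if $\mathcal F$ is autonomous. We can arrange that $E=\bigcup_j\omega^j$ does not contain a prescribed nonempty open set.*

*Proof.* (a) If $y=\mathcal G_{\mathcal F'}f$, then $y=\mathcal G_{\mathcal F}(f+\mathcal B\mathcal Ey)$. On $(-\infty,T)$, where all norms are finite, this gives $\|\mathcal Ey\|\le\Gamma\|\mathcal E\|\|f\|_{V'}+\frac12\|\mathcal Ey\|$. The bound follows on letting $T\to\infty$. For the last claim take $\mathcal B=1$.

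(b) Let $f$ and $g$ have compact support in time. Let $y=\mathcal G_{\mathcal F}f$, and let $z$ solve the adjoint closed loop with forcing $g$. Integration by parts and Fubini's theorem on a bounded interval give

$$
\int\langle f(t),z(-t)\rangle\,dt=\int\langle g(-t),y(t)\rangle\,dt .
$$

Hence $\|z\|_V\le\Gamma\|g\|_{V'}$. By causality this extends to all $g\in L^2_+(V')$.

(c) In each cell $\sigma(n+[0,1]^d)$, $n\in\mathbb Z^d$, consider the actuator cube $\sigma(n+[\frac15,\frac25]^d)$ and the sensor cube $\sigma(n+[\frac35,\frac45]^d)$. Replace $\Phi_i$ by the following function. On the actuator cube of each cell contained in $G_1$, it equals $5^d$ times the mean of $\Phi_i$ over the cell; elsewhere it vanishes. As $\sigma\to0$, these functions stay bounded in $H$ and converge weakly to $\Phi_i$, hence strongly in $V'$. Treat the $\Psi_i$ likewise, using the sensor cubes in $G_2$, and apply (a) with $\sigma$ small. ∎

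Since $d\ge2$, removing such a set $E$ from a connected open set containing it leaves a connected open set.

**Lemma 3.3.** *If $r\ne0$, the real polynomials in $q$ are dense in $\mathbb A$.*

*Proof.* By Bernstein's theorem, $\hat r(s)=\int_{(0,\infty)}(s+\lambda)^{-1}d\pi(\lambda)$ for a positive measure $\pi\ne0$. Hence $\operatorname{Re}\hat r(s)>0=\hat r(\infty)$ for finite $s$. For distinct finite points $s_1,s_2$ of the closed half-plane,

$$
\frac{q(s_1)-q(s_2)}{s_1-s_2}=\int\frac{d\pi(\lambda)}{(s_1+\lambda)(s_2+\lambda)} .
$$

If $\operatorname{Im}s_1\operatorname{Im}s_2>0$, the imaginary part of the integrand has a fixed strict sign. Otherwise its real part is positive. So $q$ is injective on the closed half-plane, including $\infty$. Its image is the closure of a Jordan domain, inside which $q^{-1}$ is holomorphic.

By Mergelyan's theorem, for $h\in\mathbb A$ the function $h\circ q^{-1}$ is a uniform limit of polynomials. By symmetry, their coefficients may be replaced by their real parts. ∎

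The next lemma is the step where the memory replaces the observer.

**Lemma 3.4.** *Let $r\ne0$, let $G\subset\Omega$ be open and nonempty, and let $\mathcal F$ be stabilizing of type $(G_1,G_2)$. Then there is a static stabilizing feedback of type $(G_1\cup G,G_2\cup G)$, which is autonomous if $\mathcal F$ is.*

*Proof.* By Lemmas 3.3 and 3.2(a), we may assume that

$$
\mathcal Fy=\sum_iF_i(t)\,\big[Q^{p_i}(\Psi_i,y)_H\big]\,\Phi_i,\qquad p_i\in\mathbb N,\quad\Psi_i\in C_c^\infty(G_2).
$$

Let $\Gamma$ be its constant. For each $i$ and $1\le p\le p_i$ choose $0\ne\chi_{ip}\in C_c^\infty(G)$, with pairwise disjoint supports. For large $n$, let $\varphi_{ip}$ be $\chi_{ip}\cos(nx_1)$ normalized in $H$. These functions are orthonormal, and one integration by parts gives

$$
|\varphi_{ip}|_{V'}\le Cn^{-1},\qquad|(\Delta+n^2)\varphi_{ip}|_{V'}\le C .\tag{3.1}
$$

Here and below, $C$ is independent of $n$, while $C_n$ may depend on $n$. Define the measurements

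$$
\zeta_{i,0}=(\Psi_i,y)_H,\qquad\zeta_{i,p}=\nu n^{3/2}(\varphi_{ip},y)_H\quad(1\le p\le p_i),
$$

and the static feedback

$$
\mathcal F_ny=\sum_iF_i(t)\,\zeta_{i,p_i}\Phi_i+n^{1/2}\sum_i\sum_{p=1}^{p_i}\zeta_{i,p-1}\,\varphi_{ip}.
$$

Let $y=\mathcal G_{\mathcal F_n}f$. We take all norms on $(-\infty,T)$, with constants independent of $T$, and put $Z=\sum_i\sum_{p=0}^{p_i}\|\zeta_{i,p}\|$. Test (2.4) with $\varphi_{ip}$. By orthonormality, (3.1), and Assumption 2.1,

$$
(Q\partial_t+\nu n^2)(\varphi_{ip},y)_H=n^{1/2}Q\zeta_{i,p-1}+g_{ip},\qquad\|g_{ip}\|\le C(\|y\|_V+Z)+C_n\|f\|_{V'} .
$$

Let $J_n$ be the multiplier with symbol $\nu n^2/(sq(s)+\nu n^2)$. By (2.3), it is causal and of norm at most $\Lambda$ once $\nu n^2\ge\Lambda$. The last identity then reads $\zeta_{i,p}=J_n(Q\zeta_{i,p-1}+n^{-1/2}g_{ip})$. Iterating it, we find

$$
\|\zeta_{i,p}-(J_nQ)^p\zeta_{i,0}\|\le Cn^{-1/2}(\|y\|_V+Z)+C_n\|f\|_{V'}.\tag{3.2}
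$$

For large $n$ this implies $Z\le C\|y\|_V+C_n\|f\|_{V'}$. By (3.1) we have $\|\mathcal F_ny\|_{V'}\le CZ$. Hence (2.5) and $\Psi_i\in V$ yield

$$
\|\dot\zeta_{i,0}\|\le C\|y\|_V+C_n\|f\|_{V'} .
$$

Since $(J_n-1)\zeta_{i,0}=-(\nu n^2)^{-1}J_nQ\dot\zeta_{i,0}$, we may replace $(J_nQ)^p$ by $Q^p$ in (3.2). Moreover, by (3.1), the second sum in $\mathcal F_ny$ has norm at most $Cn^{-1/2}Z$ in $L^2(V')$. Consequently,

$$
\|(\mathcal F_n-\mathcal F)y\|_{V'}\le Cn^{-1/2}\|y\|_V+C_n\|f\|_{V'} .
$$

Finally, $y=\mathcal G_{\mathcal F}(f+(\mathcal F_n-\mathcal F)y)$. Fixing a large $n$ with $C\Gamma n^{-1/2}\le\frac12$, we obtain $\|y\|_V\le C_n\|f\|_{V'}$ for all $T$. ∎

**Lemma 3.5.** *Let $r\ne0$, let Assumption 2.4 hold, and let $G\subset\Omega$ be open and nonempty. If there is a static stabilizing feedback of type $(G_1,\Omega)$, then there is one of type $(G_1\cup G,G)$. It can be taken autonomous if $A_{\rm rc}$ and the given feedback are.*

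*Proof.* By Lemma 3.2(c), we may start from $\mathcal F=UK(t)W$ with $G\setminus E\ne\emptyset$. The set $D=\Omega\setminus E$ is connected and contains the sensor cubes. Every element of the linear space

$$
\mathcal S=\{\mathcal G_{\mathcal F}Uv:\ v\in L^2_+(\mathbb R^M)\}
$$

solves (2.7). Enumerate as $(I_i,B_i)_{i\ge1}$ the pairs formed by a bounded interval $I_i\subset(0,\infty)$ and a cube $B_i\subset G\setminus E$, both with rational vertices. For $y\in\mathcal S$ put

$$
\ell_i(y,t)=\int_{I_i}(1_{B_i},y(t-u))_H\,du,\qquad \mathcal N(y,t)^2=\int_{-\infty}^t\rho(t-s)\big(|y(s)|_V^2+|\dot y(s)|_{V'}^2\big)ds .
$$

*Step 1: an observation inequality.* Let $\Psi$ be one of the sensors and let $\varepsilon>0$. We claim that, for some $n$,

$$
|(\Psi,y(t))_H|\le\varepsilon\,\mathcal N(y,t)+n\max_{i\le n}|\ell_i(y,t)|\qquad\text{for all }y\in\mathcal S,\ t\in\mathbb R .\tag{3.3}
$$

Suppose not. After normalization and translation in time, we obtain functions $y_n$ with

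$$
(\Psi,y_n(0))_H=1,\qquad\mathcal N(y_n,0)\le1/\varepsilon,\qquad\max_{i\le n}|\ell_i(y_n,0)|\le1/n .
$$

They solve (2.7) with translated coefficients $\tilde a_n,\tilde b_n$. Along a subsequence, $y_n\rightharpoonup y$ in $L^2_\rho(V)$ and $\dot y_n\rightharpoonup\dot y$ in $L^2_\rho(V')$, while $\tilde a_n,\tilde b_n,\operatorname{div}\tilde b_n$ converge weakly-$*$ in $L^\infty$. By the Aubin–Lions lemma, $y_n\to y$ in $L^2_{\rm loc}(H)$.

Write $\tilde b_n\cdot\nabla y_n=\operatorname{div}(\tilde b_ny_n)-y_n\operatorname{div}\tilde b_n$. This shows that the bounded sequence $\tilde a_ny_n+\tilde b_n\cdot\nabla y_n$ converges weakly in $L^2_\rho(H)$ to $\tilde a_\infty y+\tilde b_\infty\cdot\nabla y$. By (2.6) we can pass to the limit in (2.7).

All $\ell_i(y,0)$ vanish, so $y=0$ on $(G\setminus E)\times(-\infty,0)$. By Assumption 2.4, $y=0$ on $D\times(-\infty,0)$. This contradicts $(\Psi,y(0))_H=1$, which holds because the trace at $t=0$ is weakly continuous. Thus (3.3) is proved.

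*Step 2: a linear estimator.* By (3.3) and the Hahn–Banach theorem, for each $t$ there is $F\in\mathbb R^n$ such that

$$
\sum_i|F_i|\le n,\qquad\Big|(\Psi,y(t))_H-\sum_iF_i\,\ell_i(y,t)\Big|\le\varepsilon\,\mathcal N(y,t)\quad\text{for all }y\in\mathcal S .
$$

All terms are continuous in $t$. The admissible pairs $(t,F)$ therefore form a closed set with nonempty compact sections, and such a set has a Borel selection $F(t)$. In the autonomous case $\mathcal S$ is translation invariant, so the sections do not depend on $t$ and we take $F$ constant.

*Step 3: closing the loop.* Doing this for every sensor gives an estimator $\widetilde Wy$ of $Wy$. Since $\ell_i(y,\cdot)=\widehat{1_{I_i}}(\partial_t)(1_{B_i},y)_H$ and $\widehat{1_{I_i}}\in\mathbb A$, the operator $UK\widetilde W$ is a feedback of type $(G_1,G)$. For $y=\mathcal G_{\mathcal F}Uv$, the integrability of $\rho$ and (2.5) give

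$$
\|K(\widetilde W-W)y\|\le C\varepsilon\,\|\mathcal N(y,\cdot)\|\le C\varepsilon\|v\| ,
$$

with $C$ independent of $\varepsilon$. For small $\varepsilon$, Lemma 3.2(a) with $\mathcal B=U$ shows that $UK\widetilde W$ is stabilizing. Lemma 3.4 now makes it static. ∎

*Proof of Theorem 3.1.* (a) By Assumption 2.3 and Lemma 3.4, there is a static stabilizing feedback of type $(\Omega,\Omega)$. By Lemma 3.5 there is one of type $(\Omega,G)$. Its adjoint has type $(G,\Omega)$. Lemma 3.5, applied to the adjoint system, turns it into one of type $(G,G)$. We take adjoints once more.

(b) Consider a static stabilizing feedback of type $(G',O)$ with $G'\subset O$, and a nonempty open set $G''\subset O$. We show how to reach type $(G',G'')$.

By Lemma 3.2(c), we may assume $\mathcal F=UK(t)W$ with $G''\setminus E\ne\emptyset$. Apply Assumption 2.5 to each sensor, with $D=O\setminus E$ and $G=G''\setminus E$. This gives sensors in $G''$ whose output operator $W'$ satisfies

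$$
\|K(W'-W)\mathcal G_{\mathcal F}U\|\le\varepsilon\sqrt S\,\Gamma\,|K|_{L^\infty}\|U\| .
$$

For small $\varepsilon$, the feedback $UKW'$ is stabilizing by Lemma 3.2(a).

Using this once, we pass from $(O,O)$ to $(O,G_2)$. For the adjoint system we then pass from $(G_2,O)$ to $(G_2,G_1)$. Taking adjoints gives type $(G_1,G_2)$.

The final statement of the theorem is Lemma 3.2(c). ∎

## 4. Satisfiability of the assumptions

We return to (2.2). Two cases cover everything we need:

- (i) $k$ is completely monotone, possibly zero;
- (ii) $k(t)=\kappa e^{(\kappa-\beta)t}$ with $\kappa,\beta>0$.

Case (ii) is the exponential kernel, with $\kappa=\eta/\nu$ and $\beta=\gamma+\eta/\nu-\mu$.

### 4.1. Satisfiability of Assumptions 2.1 and 2.2

Assumption 2.1 follows from (1.2).

In case (i) we use two standard facts on locally integrable completely monotone kernels. Their resolvent is completely monotone, with integral at most $1$ [GLS, Ch. 5, Thm. 3.1]. They are also of positive type [GLS, Ch. 16]: $\operatorname{Re}\hat k(s)\ge0$ for $\operatorname{Re}s>0$, and $\int_0^T(k*g)g\,dt\ge0$ for $g\in L^2(0,T)$.

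Thus $q=1/(1+\hat k)$ satisfies $|q|\le1$. For $|s|\le1$ and $\xi\ge2$ it follows that $|sq+\xi|\ge\xi/2$. For $|s|\ge1$, an integration by parts on $(1,\infty)$ gives $|\hat k(s)|\le\int_0^1k+2k(1)\le3\int_0^1k$, and therefore

$$
|sq+\xi|=|q|\,|s+\xi(1+\hat k)|\ge\xi\Big(1+3\int_0^1k\Big)^{-1}.
$$

So (2.3) holds, by continuity up to $\operatorname{Re}s=0$, with $\Lambda$ depending only on a bound for $\int_0^1k$.

In case (ii) we have $r(t)=\kappa e^{-\beta t}$ and $q=1-\kappa/(s+\beta)$. Here (2.3) follows from $|q|\le1+\kappa/\beta$ and $|sq+\xi|\ge\xi-\kappa$.

### 4.2. Satisfiability of Assumption 2.3

**Lemma 4.1.** *There is a stabilizing feedback. It is autonomous if $a$ and $b$ do not depend on time.*

*Proof.* We first choose $h_j\in\mathbb A$, all but finitely many equal to zero, so that

$$
g_j=(s+h_j+\nu\lambda_j/q)^{-1}
$$

is holomorphic for $\operatorname{Re}s>0$ and satisfies $|g_j|\le C/(1+\lambda_j)$ there.

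If $\nu\lambda_j\ge\Lambda$, take $h_j=0$ and use (2.3). Among the remaining indices, take $h_j=1$ in case (i), and also when $\lambda_j=0$; then $\operatorname{Re}(1/g_j)\ge1$. In case (ii) with $0<\nu\lambda_j<\Lambda$, define $c_j\in\mathbb R$ by $\kappa e^{c_j}=\nu\lambda_j$ and put

$$
v_j=(s+\beta)e^{c_j(1-q)},\qquad h_j=\frac{v_j-\nu\lambda_j}{q}-s .
$$

The numerator vanishes at the simple zero $s=\kappa-\beta$ of $q$, and $h_j$ has a finite limit at infinity. Hence $h_j\in\mathbb A$, and $g_j=q/v_j$ is bounded and holomorphic.

Now let

$$
\mathcal Fy=P_NA_{\rm rc}(t)P_Ny-\sum_j\big[h_j(\partial_t)(e_j,y)_H\big]e_j ,
$$

and let $\mathcal G_0$ act on the $j$th mode as $g_j(\partial_t)$. The closed loop is then

$$
y=\mathcal G_0\big(f-(A_{\rm rc}-P_NA_{\rm rc}P_N)y\big).
$$

Here $A_{\rm rc}(t)$ is bounded from $V$ to $H$. So, on $(-\infty,T)$ and with $C$ independent of $N$ and $T$,

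$$
\begin{aligned}
\|(1-P_N)y\|_V&\le C\|f\|_{V'}+C(1+\lambda_{N+1})^{-1/2}\|y\|_V,\\
\|P_Ny\|_V&\le C\|f\|_{V'}+C\|(1-P_N)y\|_V .
\end{aligned}
$$

For large $N$ these inequalities give $\|y\|_V\le C\|f\|_{V'}$. ∎

### 4.3. Satisfiability of Assumption 2.4

**Lemma 4.2.** *Assumption 2.2 with $r\ne0$ implies Assumption 2.4.*

*Proof.* Let $Z$ be the largest open subset of $D$ on which $y$ vanishes for almost all $t<0$, and suppose that $Z\ne D$. Since $D$ is connected, some open ball $B\subset Z$ has a boundary point in $D\setminus Z$. Choose coordinates $x=(x_1,x')$ in which this point is $0$ and $B$ has center $(\varrho,0)$ and radius $\varrho$. With $L>0$ to be fixed, put

$$
\phi(x)=x_1+\tfrac L2x_1^2-\tfrac3\varrho|x'|^2 .
$$

Near $0$, the points outside $B$ satisfy $x_1\le|x'|^2/\varrho$. Hence, on a small ball $B_0\subset D$ centered at $0$,

$$
|\nabla\phi|\le2,\qquad\phi''(\nabla\phi,\nabla\phi)\ge\tfrac L2,\qquad\phi<0\ \text{ outside }B\cup\{0\}.
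$$

*Step 1: a time-independent weight.* Let $s\in i\mathbb R$, $p=sq(s)/\nu$, and $\tau\ge1$. Put

$$
P_\tau=e^{\tau\phi}(p-\Delta)e^{-\tau\phi}=p-\Delta-\tau^2|\nabla\phi|^2+2\tau\nabla\phi\cdot\nabla+\tau\Delta\phi .
$$

Let $v\in H^2$ be complex valued with compact support in $B_0$. The commutator of the symmetric and antisymmetric parts of $P_\tau$ does not involve $p$. As $\phi$ is quadratic, it gives

$$
\begin{aligned}
|P_\tau v|_H^2&\ge4\tau\!\int\phi''(\nabla v,\nabla\bar v)+4\tau^3\!\int\phi''(\nabla\phi,\nabla\phi)|v|^2\\
&\ge2L\tau^3|v|_H^2-\tfrac{24}\varrho\,\tau|\nabla v|_H^2 .
\end{aligned}
$$

Pairing $P_\tau v$ with $v$, we also have

$$
\big|\,p|v|_H^2+|\nabla v|_H^2\big|\le|P_\tau v|_H|v|_H+4\tau^2|v|_H^2+4\tau|\nabla v|_H|v|_H .
$$

Use (2.3) with $\xi=\Lambda+\nu|\nabla v|_H^2/|v|_H^2$, and then Young's inequality. We get

$$
|\nabla v|_H^2\le C_0\big(\tau^2|v|_H^2+\tau^{-2}|P_\tau v|_H^2\big),
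$$

where $C_0$ depends only on $\Lambda$ and $\nu$. With the choice $L=24C_0/\varrho$, these estimates yield $\tau^3|v|_H^2+\tau|\nabla v|_H^2\le C|P_\tau v|_H^2$, uniformly in $s$. By Plancherel's theorem,

$$
\tau^{3/2}\|e^{\tau\phi}z\|_H+\tau^{1/2}\|e^{\tau\phi}\nabla z\|_H\le C\|e^{\tau\phi}(Q\partial_t-\nu\Delta)z\|_H\tag{4.1}
$$

whenever $z\in L^2(\mathbb R;V)$ is supported in a fixed compact subset of $B_0$ and the right-hand side is finite.

*Step 2: a weight in time.* Take $\chi_1\in C_c^\infty(B_0)$ equal to $1$ near $0$. There is $c_0>0$ such that $\phi\le-c_0$ on $\operatorname{supp}\nabla\chi_1\setminus B$. Fix $\delta>0$ and put

$$
\psi(t)=\tfrac{c_0}\delta(t+3\delta)_+,\qquad m(t)=\rho(-t)^{1/2}e^{-\tau\psi(t)} .
$$

Since $\psi$ is nondecreasing, (2.6) gives

$$
\|m\,(r*z)\|\le C\|mz\|,\tag{4.2}
$$

with $C$ independent of $\tau$. From $(r*\dot z)(t)=\int_0^\infty|\dot r(u)|\,(z(t)-z(t-u))\,du$ we obtain

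$$
\big([Q\partial_t,m]z\big)(t)=\dot m(t)z(t)-\int_0^\infty|\dot r(u)|\,\big(m(t)-m(t-u)\big)z(t-u)\,du .\tag{4.3}
$$

We have $|\dot m|\le C\tau m$. For $u\le1$ we use $|m(t)-m(t-u)|\le C\tau u\,m(t-u)$ and $\int_0^\infty u|\dot r(u)|\,du=\bar r$. For $u\ge1$ we have $|\dot r(u)|\le Cr(u)$, because $r$ is log-convex; there we bound the difference by $m(t)+m(t-u)$ and use (4.2). Altogether,

$$
\|[Q\partial_t,m]z\|\le C\tau\|mz\|.\tag{4.4}
$$

Both (4.2) and (4.4) involve time only, so they remain valid with the weight $e^{\tau\phi}$.

*Step 3: conclusion.* Let $\chi_2(t)$ be smooth, equal to $1$ for $t\le-2\delta$ and to $0$ for $t\ge-\delta$. Put $\chi=\chi_1\chi_2$ and $z=\chi y$, extended by zero to $t>0$. Then

$$
(Q\partial_t-\nu\Delta)z=Q(\chi g)+g_1 .
$$

By (2.6), and by (4.3) with $\chi_2$ in place of $m$, the $H$-valued remainder $g_1$ satisfies $\|g_1\|_\rho<\infty$. It vanishes for $x\in B$. By causality, it also vanishes where $t<-2\delta$ and $x\notin\operatorname{supp}\nabla\chi_1$. Thus $\phi-\psi\le-c_0$ on its support.

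Apply (4.1) to $mz$. Using (4.2), (4.4), and $|\chi g|\le C(|z|+|\nabla z|+|y\nabla\chi|)$, we find

$$
(\tau^{3/2}-C\tau)\|e^{\tau\phi}mz\|_H+(\tau^{1/2}-C)\|e^{\tau\phi}m\nabla z\|_H\le Ce^{-c_0\tau}.
$$

Letting $\tau\to\infty$, we get $z=0$ where $\phi>-c_0$ and $t<-3\delta$. Since $c_0$ does not depend on $\delta$, it follows that $0\in Z$, a contradiction. ∎

### 4.4. Satisfiability of Assumption 2.5

**Lemma 4.3.** *If (1.4) holds on $O$, then Assumption 2.5 holds. The function $\Psi'$ depends on the equation only through $\nu$, $R$, $\Lambda$, and a bound for $\mu$.*

*Proof.* After enlarging $R$, the coefficients $\tilde a,\tilde b$ of the system and of its adjoint satisfy (1.4). Fix a ball of radius $\varrho\le1$ in $D$. Write $\|\cdot\|_{(\varrho')}$ for the $L^2$ norm over the concentric ball of radius $\varrho'$ and over all times.

Suppose that $Q\dot z-\nu\Delta z=Qg$ in the ball of radius $\varrho'$. Cut $z$ off and take the Fourier transform in $(t,x)$. Then (2.3), with $\xi=\Lambda+\nu|\theta|^2$ and $\theta$ the spatial frequency, gives

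$$
\|\nabla^2z\|_{(\varrho'-\delta)}\le C\big(\|g\|_{(\varrho')}+\delta^{-1}\|\nabla z\|_{(\varrho')}+\delta^{-2}\|z\|_{(\varrho')}\big),\qquad 0<\delta<\varrho'.\tag{4.5}
$$

Let $y$ solve (2.7) with $\|y\|_V\le1$. Fix $n\ge1$, put $\delta=\varrho/(2n)$, and set

$$
m_j=\delta^j\max_{|\alpha|=j}\|\partial_x^\alpha y\|_{(\varrho-j\delta)},\qquad0\le j\le n .
$$

Then $m_0,m_1\le1$. Apply (4.5) successively to $z=\partial_x^\alpha y$ with $|\alpha|=j\le n-2$. Leibniz's rule, (1.4), and $\binom ji\,i!\,\delta^i\le(n\delta)^i\le1$ give

$$
m_{j+2}\le C_1\sum_{i=0}^{j+1}R^i\,m_{j+1-i},
$$

with $C_1$ independent of $n$ and $j$. By induction $m_j\le C_2^j$, where $C_2=2\max\{R,C_1\}$. Taking $j=n$, we conclude that

$$
\|\partial_x^\alpha y\|_{(\varrho/2)}\le(2C_2|\alpha|/\varrho)^{|\alpha|}\qquad\text{for }|\alpha|\ge1.\tag{4.6}
$$

Let $\mathcal C$ be the set of $v\in H$ with $|v|_H\le1$ that satisfy the purely spatial version of (4.6) for all such balls. This set is convex and weakly compact, and its elements are real analytic in $D$. An element vanishing on $G$ therefore vanishes on $D$. With $\Psi'$ ranging over the functions that vanish outside $G$, the minimax theorem gives

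$$
\inf_{\Psi'}\ \sup_{v\in\mathcal C}\,(\Psi-\Psi',v)_H=\sup\{(\Psi,v)_H:\ v\in\mathcal C,\ v|_G=0\}=0 .
$$

Choose $\Psi'$ for which the supremum on the left is at most $\varepsilon$. By (4.6), $\int\vartheta(t)y(t)\,dt\in\mathcal C$ for every $\vartheta$ in the unit ball of $L^2(\mathbb R)$. Hence $\|(\Psi-\Psi',y)_H\|\le\varepsilon$. ∎

### 4.5. Proof of the Main Result

**Lemma 4.4.** *In cases (i) and (ii), if $\mathcal F=UK(t)W$ is stabilizing for (2.1), (2.2), then (1.1), (1.3) is stable with rate $\mu$.*

*Proof.* Let $y$ solve (2.1) for $t>0$, with $f=0$ and $y(0)=y_0$. We first find $z$ on $\mathbb R_+$ such that $z(0)=y_0$ and

$$
\|z\|_V+\|\dot z+\nu A_0(z+k*z)\|_{V'}\le C|y_0|_H .
$$

In case (i), solve $\dot z+z+\nu A_0(z+k*z)=0$ and use the energy estimate together with the positivity of $k$. In case (ii), take $z=Qv$ with $v(t)=e^{-t(1+A_0)}y_0$. Then $z+k*z=v$ and $\dot z=Q\dot v-ry_0$, where $r\in L^2$.

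The function $y-z$, extended by zero, equals $\mathcal G_{\mathcal F}f$ for some $f$ with $\|f\|_{V'}\le C|y_0|_H$. Hence $\|y\|_V\le C|y_0|_H$, and (2.5) gives $\|\dot y\|_{V'}\le C|y_0|_H$ on $\mathbb R_+$. So $|y|_H^2$ and its derivative have $L^1(\mathbb R_+)$ norm at most $C|y_0|_H^2$. It follows that $\sup_t|y(t)|_H\le C|y_0|_H$ and $|y(t)|_H\to0$. It remains to undo the factor $e^{\mu t}$. ∎

*Proof of the Main Result.* Since $\eta>0$, we have $r\ne0$, and Assumptions 2.1–2.4 hold by Sections 4.1–4.3.

Under (H1), apply Theorem 3.1(a) with $G=\omega\cap\omega_{\rm m}$. Under (H2), apply it with $G=O$, and then use Lemma 4.3 and Theorem 3.1(b) with $G_1=O\cap\omega$ and $G_2=O\cap\omega_{\rm m}$.

Either way we obtain a stabilizing feedback $UK(t)W$ with the required cubes, and $K$ is constant when $a$ and $b$ do not depend on time. Lemma 4.4 concludes the proof. ∎

## 5. Gains independent of the equation

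**Theorem 5.1.** *Let $R\ge1$ and let $\omega,\omega_{\rm m}\subset\Omega$ be nonempty open sets. There are finitely many pairwise disjoint closed cubes $\omega^j\subset\omega$, $\omega_{\rm m}^i\subset\omega_{\rm m}$, and a constant matrix $K$, with the following property.*

*For all $a,b$ satisfying (1.4) with $O=\Omega$, and all $\eta\ge0$ and completely monotone $\mathfrak K$ with $\eta\int_0^1\mathfrak K\le R$, system (1.1), (1.3) is stable with rate $0$. If $\mathfrak K(t)=e^{-\gamma t}$, it is stable with rate $\min\{\gamma,R\}$.*

*Proof.* Put $\mu=\min\{\gamma,R\}$ for exponential kernels and $\mu=0$ otherwise. We are in case (i) with $\int_0^1k\le Re^R/\nu$. So one value of $\Lambda$ serves for the whole family of equations.

Also, $\langle A_{\rm rc}y,y\rangle\ge-\frac\nu2|\nabla y|_H^2-C_R|y|_H^2$, with $C_R$ depending only on $R$ and $\nu$. Choose $N$ and $\lambda$ so that

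$$
\tfrac\nu4|\nabla y|_H^2+\lambda|P_Ny|_H^2\ge(C_R+1)|y|_H^2\qquad\text{for all }y\in V .
$$

As in [KMR], the energy estimate and the positivity of $k$ show that $-\lambda P_N$ is stabilizing, with one constant $\Gamma$ for the whole family.

Apply the construction of Theorem 3.1(b) with $O=\Omega$, $G_1=\omega$, and $G_2=\omega_{\rm m}$. The meshes and the numbers $\varepsilon$ chosen there depend only on the current feedback and its constant. The new constants are those given by Lemma 3.2. By Lemma 4.3, the new sensors are the same for the whole family. Hence one autonomous static feedback results, and Lemma 4.4 applies to each equation. ∎

The feedbacks in [KMR] do not depend on $\eta$. When actuators and sensors are far apart, this is no longer possible for a constant gain.

**Theorem 5.2.** *Consider Dirichlet conditions, $\mathfrak K(t)=e^{-\gamma t}$, $b=0$, and $a=-1-R$ with $R>0$. There are $c,C>0$, depending only on $\Omega$, such that the following hold.*

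*(a) Let $\delta=\operatorname{dist}(\omega,\omega_{\rm m})>0$. Suppose that one choice of actuators in $\omega$, sensors in $\omega_{\rm m}$, and constant $K$ makes all solutions bounded in $H$, for each $\eta$ in a sequence tending to infinity. Then $R\le\gamma+C\nu\delta^{-2}$.*

*(b) There are families of actuators and of sensors at distance at least $c\sqrt{\nu/R}$ from each other, and a constant $K$, such that all solutions are bounded in $H$ and belong to $L^2(\mathbb R_+;V)$, for every $\eta\ge0$.*

*Proof.* (a) Let $\mathcal F=UKW$. For $\operatorname{Re}s>0$, the operator

$$
T(s)=s-R-\mathcal F+\Big(\nu+\frac\eta{s+\gamma}\Big)A_0\colon\ \mathrm D(A_0)\to H
$$

is Fredholm of index zero. If all solutions are bounded, the identity $T(s)\hat y(s)=y_0$ extends by analyticity from large $\operatorname{Re}s$ to $\operatorname{Re}s>0$. So $T(s)$ is onto, and hence invertible.

Let $\lambda$ be an eigenvalue of $A_0$, with eigenprojection $\Pi_\lambda$. Put $\epsilon=\eta^{-1/2}$ and $s=i\sqrt{\eta\lambda}+z$. Uniformly for bounded $z$,

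$$
\eta^{-1}(s+\gamma)T(s)=A_0-\lambda+i\epsilon\sqrt\lambda\,(2z+\gamma-R+\nu A_0-\mathcal F)+O(\epsilon^2).
$$

The Schur complement of this operator on the eigenspace, divided by $i\epsilon\sqrt\lambda$, is

$$
2z+\gamma-R+\nu\lambda-\Pi_\lambda\mathcal F\Pi_\lambda+O(\epsilon).
$$

It is invertible for $\operatorname{Re}z>0$. By Hurwitz's theorem, applied to the determinant, so is its limit. Thus all eigenvalues of $\Pi_\lambda\mathcal F\Pi_\lambda$ on the eigenspace have real part at most $\gamma+\nu\lambda-R$, and

$$
\operatorname{tr}(\Pi_\lambda\mathcal F)\le(\gamma+\nu\lambda-R)\operatorname{rank}\Pi_\lambda .\tag{5.1}
$$

Fix an even, strictly positive Schwartz function $h$ whose Fourier transform is supported in $(-1,1)$. For example, take $h=g^2*g^2$, where $g\ne0$ is real and even, with smooth Fourier transform supported in $(-\frac12,\frac12)$.

The operator $h(\delta\sqrt{A_0})$ is a superposition of the operators $\cos(t\sqrt{A_0})$ with $|t|<\delta$. By finite speed of propagation, $Wh(\delta\sqrt{A_0})U=0$, and so $\operatorname{tr}(h(\delta\sqrt{A_0})\mathcal F)=0$. Multiplying (5.1) by $h(\delta\sqrt\lambda)$ and summing, we get

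$$
(R-\gamma)\sum_jh(\delta\sqrt{\lambda_j})\le\nu\sum_j\lambda_j\,h(\delta\sqrt{\lambda_j}).
$$

We have $\lambda_j\asymp j^{2/d}$ and $\delta\le\operatorname{diam}\Omega$. Hence the left sum is at least $c\delta^{-d}$ and the right sum is at most $C\delta^{-d-2}$, which proves (a).

(b) Take the cubes of Lemma 3.2(c) in all cells of side $\sigma$ contained in $\Omega$. The two families are at distance at least $\sigma/5$. In each cell, let $y_{\rm a}$ and $y_{\rm s}$ be the means of $y$ over the actuator cube and the sensor cube, and use the input $-2R\,5^dy_{\rm s}$.

Poincaré's inequality gives

$$
\sigma^dy_{\rm a}y_{\rm s}\ge\tfrac12|y|_{L^2(\text{cell})}^2-C\sigma^2|\nabla y|_{L^2(\text{cell})}^2 .
$$

The rest of $\Omega$ lies within distance $\sqrt d\,\sigma$ of the boundary. By Hardy's inequality, the integral of $y^2$ over it is at most $C\sigma^2|\nabla y|_H^2$. Hence

$$
-(\mathcal Fy,y)_H\ge R|y|_H^2-CR\sigma^2|\nabla y|_H^2 .
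$$

Choose $\sigma$ so that $CR\sigma^2=\nu/2$. The positivity of the kernel then gives $|y(t)|_H^2+\nu\int_0^t|\nabla y|_H^2\,ds\le|y_0|_H^2$ for every $\eta\ge0$. ∎

## 6. Final remarks

### 6.1. On the hypotheses

We do not know whether (H2) can be omitted when $\omega$ and $\omega_{\rm m}$ are disjoint. Analyticity enters only through Assumption 2.5, where a measurement is recovered from other measurements taken *at the same instant*. It is required only on $O$, whose measure can be arbitrarily small.

The case $d=1$ is not covered, because there the actuators disconnect the domain. For Riesz kernels we have proved asymptotic stability and square integrability, but no pointwise decay rate.

### 6.2. On the gains

The closed loop has finite gain from $L^2(V')$ to $L^2(V)$. It therefore tolerates square integrable measurement noise and, by the argument of Lemma 3.2(a), sufficiently small bounded errors in $a$, $b$, and $K$.

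The construction uses compactness, and it gives no bound on $M$, $S$, or the norm of $K$. In the Main Result, $K(t)$ may also depend on future values of the coefficients, as Riccati feedbacks do; in Theorem 5.1 it does not. Quantifying the number of devices and the size of the gain needed to replace the observer is left open.
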